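# Linear-Quadratic Large-Population Problem with Control-Dependent Noise and Accurate Sensors: Sharp Loss and Intermittent Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon linear-quadratic game in which the agents are coupled through their costs, each control generates unobserved noise, and each agent measures its own state with $p$ sensors. The diffusion does not depend on the state. The sensor noise and the unobserved additive noise have size $\varepsilon\to0$. We assume a rank condition with an index $k\ge2$ and a nondegeneracy condition on the full-information optimal control. The rank condition holds generically, with $k=\lceil d/p\rceil$, when the control noise spans $d>p$ directions.

We prove that the Riccati feedback of the filtered state then loses an amount bounded away from zero, and so does not give an approximate Nash equilibrium. The least loss over all admissible nonlinear strategies has exact order $\varepsilon^{2/(4k-1)}$. Under a further condition, automatic for one control and one sensor, we compute the leading constant and show that every asymptotically optimal strategy is intermittent. It nearly switches off for periods of order $\varepsilon^{4/(4k-1)}$, at a frequency of order $\varepsilon^{-2/(4k-1)}$, and both constants are explicit. In an inter-bank example the loss has order $\varepsilon^{2/7}$, and linear strategies cannot attain the optimal constant.

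## 1 Introduction

Mean-field game theory, due to Lasry and Lions [13] and to Huang, Caines and Malhamé [10], replaces a game with many agents by a control problem for one agent. In linear-quadratic (LQ) games with partial information, the usual strategy is a Riccati feedback evaluated at the filtered state. See Huang and Wang [9], Bensoussan, Feng and Huang [2], and Li, Li and Wu [14]. For additive noise this rests on the separation principle; Sun and Xiong [21] prove it for all controls adapted to their own observations.

Li, Nie and Wu [15] studied a large-population model in which the control multiplies an unobserved Brownian motion. Their agents observe another driving Brownian motion but never measure the state. They proposed a feedback of the filtered state, built from a Riccati equation with an additional term $\widetilde D^\top P\widetilde D$. We ask what such an agent should do when it also has a sensor. Acting now degrades the information on which later actions depend. This is the dual effect in the sense of Bar-Shalom and Tse [1].

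The same single-agent problem is a basic model of motor control, following Harris and Wolpert [8]. Todorov [22] and Damiani et al. [5] compute linear filters and controllers for discrete-time versions of it. In related discrete-time models, nonlinear control is known to help or separation is known to fail. See Schenato et al. [20] for unacknowledged packet losses, Ding, Peres, Ranade and Zhai [6] for multiplicative observation noise, and Sattar et al. [19] for bilinear observations.

Pausing is also an old idea. Intermittent control has been proposed as a model of human movement [7], act-and-wait controllers are used against delay [11], and pauses in animal locomotion are thought to aid perception [12]. To our knowledge, no earlier work finds the order of the optimal loss in the present problem, or derives the pauses from optimality among all strategies.

The following variant of the models in [4,15] shows what happens.

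**Example 1.1 (Borrowing with an unobserved reaction of depositors).** Bank $i$ has reserve $x_i^1$ and net deposit inflow $x_i^2$. It borrows from the central bank at rate $u_i$, and borrowing perturbs both quantities:
$$
\begin{aligned}
dx_i^1&=(x_i^2+u_i)\,dt+\sigma_0\,dW_i+\tilde d_1u_i\,d\widetilde W_i^1,\\
dx_i^2&=\tilde d_2u_i\,d\widetilde W_i^2,\qquad dy_i=x_i^1\,dt+\varepsilon\,dV_i .
\end{aligned}
$$
Here $\sigma_0,\tilde d_1,\tilde d_2>0$. The bank observes $W_i$ and $y_i$. It pays quadratic costs for borrowing and for the distance of its reserve from the average.

While the bank borrows, the inflow is hidden by the noise $\tilde d_1u_i\,d\widetilde W_i^1$, however accurate the sensor is. When it stops, it can read the inflow from the reserve. We show that an asymptotically optimal bank stops at a frequency of order $\varepsilon^{-2/7}$, each time for a period of order $\varepsilon^{4/7}$. The model contains no switching cost, delay or sampling constraint.

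Our contributions are the following. They use the rank condition (H2) and the nondegeneracy condition (H3) of Section 2.

- The feedback of the exact filter loses order one as $\varepsilon\to0$ (Theorem 3.1). The optimal loss has exact order $\varepsilon^{2/(4k-1)}$ (Theorem 3.2).
- Under the additional condition (H4), the leading constant is explicit (Theorem 3.2). All asymptotically optimal strategies then have pauses of the same explicit length and local frequency (Theorem 3.3).
- For one control and one sensor, linear strategies obey a second lower bound, which is strictly larger in Example 1.1 (Theorems 3.4 and 4.1).
- Strategies with pauses give approximate Nash equilibria, whereas the feedback of the filtered state does not (Theorem 3.5).

The main step is a sharp lower bound for the filtering Riccati equation along an arbitrary square-integrable control path. It uses a Cramér–Rao argument in the spirit of Bobrovsky and Zakai [3] and reduces the problem to scalar measurement scheduling, a subject going back to [17]. The emergence of a fine periodic pattern is analogous to Müller's result [18] in the calculus of variations.

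Section 2 formulates the problem and Section 3 proves the main results. Section 4 gives applications, and Section 5 concludes. The lower bound is proved in the Appendix.

## 2 Problem Formulation

Fix $T>0$ and $\varepsilon\in(0,1)$. We write $|u|_M^2=u^\top Mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. Positive constants $c,C$ may change from line to line and do not depend on $\varepsilon$ or $N$.

Agent $i\in\{1,\dots,N\}$ has a state $x_i\in\mathbb R^n$, a control $u_i\in\mathbb R^m$ and a measurement $y_i\in\mathbb R^p$:
$$
\begin{aligned}
dx_i&=(Ax_i+Bu_i)\,dt+\sigma\,dW_i+\widetilde D(u_i)\,d\widetilde W_i+\varepsilon\widetilde\sigma\,dW_i',&x_i(0)&=x,\\
dy_i&=Hx_i\,dt+\varepsilon\,dV_i,&y_i(0)&=0 .
\end{aligned}\tag{2.1}
$$
All the driving processes are independent standard vector Brownian motions, and $\widetilde D(u)=(\widetilde D_1u,\dots,\widetilde D_ru)$ with $\widetilde D_j\in\mathbb R^{n\times m}$.

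A control $u_i$, progressive for the Brownian motions of agent $i$, is *admissible* if $\mathbb E\int_0^T|u_i|^4dt<\infty$ and it is also progressive for the augmented filtration of $(W_i,y_i)$. With $x^{(N)}=N^{-1}\sum_jx_j$, the cost is
$$
\mathcal J_i=\mathbb E\Big[\int_0^T\big(|x_i-x^{(N)}|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-x^{(N)}(T)|_G^2\Big].
$$

**Definition 2.1.** The *Nash gap* of an admissible profile is the supremum of the cost reductions that one agent can obtain by an admissible deviation.

**Problem (LP).** Find profiles whose Nash gap is small for large $N$ and small $\varepsilon$.

The deviation $x_i-e^{At}x$ solves the following system with $z_0=0$. We allow any $z_0\in\mathbb R^n$:
$$
\begin{aligned}
dz&=(Az+Bu)\,dt+\sigma\,dW+\widetilde D(u)\,d\widetilde W+\varepsilon\widetilde\sigma\,dW',&z(0)&=z_0,\\
dy&=Hz\,dt+\varepsilon\,dV,&y(0)&=0 .
\end{aligned}\tag{2.2}
$$
Let $\mathcal Y_t$ be the augmented filtration of $(W,y)$.

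**Problem (LLP).** Over admissible $u$, minimize
$$
J(u)=\mathbb E\Big[\int_0^T(|z|_Q^2+|u|_R^2)\,dt+|z(T)|_G^2\Big].
$$

**(H1)** The coefficients are constant and independent of $\varepsilon$, with $Q,G\ge0$ and $R>0$.

The full-information Riccati equation
$$
\dot P+PA+A^\top P+Q-PB\widetilde R^{-1}B^\top P=0,\quad P(T)=G,\qquad
\widetilde R=R+\sum_j\widetilde D_j^\top P\widetilde D_j,
$$
has a unique solution $P\ge0$ on $[0,T]$; see [23, Chapter 6] and [15]. Put
$$
K=-\widetilde R^{-1}B^\top P,\qquad M=K^\top\widetilde RK .
$$
Completing the square gives
$$
J(u)=|z_0|^2_{P(0)}+\int_0^T\operatorname{tr}\big[P(\sigma\sigma^\top+\varepsilon^2\widetilde\sigma\widetilde\sigma^\top)\big]dt+\mathcal L(u),
$$
where
$$
\mathcal L(u)=\mathbb E\int_0^T|u-Kz|_{\widetilde R}^2\,dt .\tag{2.3}
$$
Thus $\mathcal L(u)$ is the *loss* relative to full information. Let $\mathcal L_*^\varepsilon$ be its infimum over admissible controls. Let $z^*$ solve the state equation with $\varepsilon=0$ and $u=Kz$, and put $u^*=Kz^*$.

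Let $\mathcal O_j$ be the matrix with block rows $H,HA,\dots,HA^{j-1}$. Define
$$
\mathcal D=\mathcal D_0=\sum_j\operatorname{Im}\widetilde D_j,\qquad d=\dim\mathcal D,\qquad \mathcal D_j=\mathcal D\cap\ker\mathcal O_j .
$$
A vector $u\in\mathbb R^m$ is *regular* if $\operatorname{Im}\widetilde D(u)=\mathcal D$. The regular vectors form an open set.

**(H2)** For some $k\ge2$, we have $\mathcal D_k=\{0\}\ne\mathcal D_{k-1}$ and $HA^{k-2}\mathcal D_{k-2}=\mathbb R^p$.

**(H3)** There is $e\in\mathcal D_{k-1}$ such that, on a set of positive $dt\otimes\mathbb P$ measure, $u^*(t)$ is regular and $K(t)e\ne0$.

We fix such an $e$, normalized by $|HA^{k-1}e|=1$, and define
$$
\beta(t)=|e|^2_{M(t)},\qquad
\gamma(u)=\min_{b^\top e=1}|\widetilde D(u)^\top b|^2,\qquad
\nu(u)=\min_{\substack{b\in\mathcal O_{k-1}\mathcal D\\ |b|=1}}|\widetilde D(u)^\top\mathcal O_{k-1}^\top b|^2 .
$$
Here $\beta$ is the price of an error along $e$, and $\gamma$ is the rate at which that error is created. We have $\gamma(u)>0$ exactly when $\widetilde D(u)g=e$ is solvable, and then the solution of least norm has $|g|^2=1/\gamma(u)$. The function $\nu$ measures the noise that hides this error. It is continuous, homogeneous of degree two, and positive at regular vectors.

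For the exact constant we also assume the following.

**(H4)** $\dim\mathcal D_{k-1}=1$, and $\nu(u)>0$ for every $u\ne0$.

**Remark 2.1.** (i) Fix $\mathcal D$. Outside a proper algebraic set of pairs $(A,H)$, we have $\dim\mathcal D_j=(d-jp)^+$ for all $j$. Indeed, these are maximal-rank conditions, and they hold when $H$ reads the first $\min(p,d)$ coordinates of $\mathcal D$ and $A$ shifts its coordinates by $p$. So, generically, $H$ is injective on $\mathcal D$ if $d\le p$, and (H2) holds with $k=\lceil d/p\rceil$ if $d>p$.

(ii) By continuity, (H3) holds if $K(0)z_0$ is regular and $K(0)e\ne0$. Together, (H2) and (H3) require $r\ge d\ge2$.

(iii) If $m=p=1$, then (H2) implies (H4).

## 3 Approximate Nash Equilibrium for Problem (LP)

Unless stated otherwise, (H1)–(H3) are in force and $\varepsilon$ is small. We put
$$
\ell=\varepsilon^{2/(4k-1)},\qquad q=\frac{2k-1}{4k-1}.
$$

### 3.1 Reduction to a Pathwise Problem

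We use the conditionally Gaussian filter [16, Theorems 12.6 and 12.7]. For every admissible $u$, the law of $z(t)$ given $\mathcal Y_t$ is Gaussian. Its mean $\hat z$ and covariance $\Sigma$ solve
$$
\begin{aligned}
d\hat z&=(A\hat z+Bu)\,dt+\sigma\,dW+\varepsilon^{-2}\Sigma H^\top(dy-H\hat z\,dt),\\
\dot\Sigma&=A\Sigma+\Sigma A^\top+\widetilde D(u)\widetilde D(u)^\top+\varepsilon^2\widetilde\sigma\widetilde\sigma^\top-\varepsilon^{-2}\Sigma H^\top H\Sigma,
\end{aligned}\tag{3.1}
$$
with $\hat z(0)=z_0$ and $\Sigma(0)=0$. With $\hat u=K\hat z$, formula (2.3) becomes
$$
\mathcal L(u)=\mathbb E\,\mathcal C(u,\hat u),\qquad
\mathcal C(u,\hat u)=\int_0^T\big[|u-\hat u|^2_{\widetilde R}+\operatorname{tr}(M\Sigma)\big]dt .\tag{3.2}
$$

The matrix $\Sigma$ depends only on the path of $u$. To estimate it, we may therefore fix a deterministic path $u\in L^2(0,T;\mathbb R^m)$. Then $\Sigma$ is the Kalman–Bucy error covariance of the Gaussian model
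$$
dX=AX\,dt+\widetilde D(u)\,d\widetilde W+\varepsilon\widetilde\sigma\,dW',\qquad dY=HX\,dt+\varepsilon\,dV,\tag{3.3}
$$
with $X(0)=0$ and $Y(0)=0$.

**Remark 3.1.** The case $H=0$ is the information structure of [15]. Take also $\widetilde\sigma=0$. Then $\Sigma$ is quadratic in $u$. If $u=K\hat z$, replacing $u$ by $(1-\eta)u$ multiplies the second term of (3.2) by $(1-\eta)^2$, while the first term has expectation $O(\eta^2)$. So the feedback in Theorem 3.5 of the March 2022 arXiv version of [15] is not a best response when the second term is nonzero. The argument there matches the adjoint drift only after conditioning. We do not use that theorem.

**Lemma 3.1.** *Let $\dot\zeta=A\zeta+\widetilde D(u)f$ on $[t_0,t']$, with $\zeta(t_0)=0$ and $f\in L^2$. Then*
$$
|\zeta(t')|^2_{M(t')}\le\operatorname{tr}(M\Sigma)(t')\int_{t_0}^{t'}\big(|f|^2+\varepsilon^{-2}|H\zeta|^2\big)dt .
$$

**Proof.** In the model (3.3), put
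$$
\Xi=\int_{t_0}^{t'}f^\top d\widetilde W-\varepsilon^{-1}\int_{t_0}^{t'}(H\zeta)^\top dV .
$$
Extend $\zeta$ by zero before $t_0$. For $t\le t'$ we have $\mathbb E[X(t)\Xi]=\zeta(t)$ and $\mathbb E[Y(t)\Xi]=0$. Hence the filtering error at $t'$ has covariance $\zeta(t')$ with $\Xi$. The Cauchy–Schwarz inequality gives the claim. $\square$

**Lemma 3.2.** *If $\mathcal L(u^\varepsilon)\to0$ as $\varepsilon\to0$, then $\mathbb E\sup_t|\hat u^\varepsilon(t)-u^*(t)|^2\to0$.*

**Proof.** By (2.3) and the standard SDE estimate,
$$
\mathbb E\sup_t|z-z^*|^2+\mathbb E\int_0^T|u^\varepsilon-u^*|^2dt\le C(\mathcal L(u^\varepsilon)+\varepsilon^2).
$$
Set $u^\varepsilon=u^*=K(0)z_0$ at negative times. For $\eta>0$ put
$$
\tilde u(t)=\eta^{-1}\int_{t-\eta}^tu^\varepsilon(s)\,ds,\qquad Z=\sup_t|Kz-\tilde u| .
$$
The preceding estimate and the continuity of $u^*$ give $\lim_{\eta\to0}\limsup_{\varepsilon\to0}\|Z\|_2=0$. Since $\tilde u$ is adapted to $\mathcal Y$, we have $|\hat u^\varepsilon(t)-\tilde u(t)|\le\mathbb E[Z\mid\mathcal Y_t]$. Doob's inequality yields $\|\sup_t|\hat u^\varepsilon-Kz|\|_2\le3\|Z\|_2$. $\square$

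For $j\ge1$, let $\pi_j$ be the polynomial with leading term $s^{j-1}/(j-1)!$ that is orthogonal on $[0,1]$ to all polynomials of lower degree. It is a multiple of a Legendre polynomial, and
$$
\int_0^1\pi_j^2\,ds=\frac1{c_j},\qquad c_j=(2j-1)\Big(\frac{(2j-2)!}{(j-1)!}\Big)^2 .
$$
For $a,\gamma,\beta\ge0$ and $h,\tau>0$, define
$$
\mu(h,\tau)=\Big(\frac{\gamma^2h^2}4+\frac{c_k\gamma h}{\tau^{2k-1}}\Big)^{1/2},\qquad
\Psi(h,\tau)=\frac{a\tau}h+\beta\mu(h,\tau).
$$
We will see that $\ell\Psi$ is the loss per unit time when the agent stops for a time $\tau\ell^2$ once in each period $h\ell$. For $\gamma>0$, the numbers $v_\pm=\mu\pm\gamma h/2$ are characterized by
$$
v_\pm>0,\qquad v_+-v_-=\gamma h,\qquad \frac1{v_-}-\frac1{v_+}=\frac{\tau^{2k-1}}{c_k}.\tag{3.4}
$$

**Lemma 3.3.** *The infimum of $\Psi$ is*
$$
\kappa(a,\gamma,\beta)=\Big(\frac{c_kk^k}{(4k-4)^{k-1}}\Big)^{\frac1{4k-1}}\Big(\frac{a\gamma}q\Big)^q\Big(\frac\beta{1-q}\Big)^{1-q}.\tag{3.5}
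$$
*If $a\gamma\beta>0$, then $\Psi$ has compact sublevel sets and a unique minimizer:*
$$
h^*=\frac{2\theta^*\mu^*}\gamma,\qquad \tau^*=\Big(\frac{2kc_k\theta^*}{\mu^*}\Big)^{\frac1{2k-1}},\tag{3.6}
$$
*where $\theta^*=\sqrt{1-1/k}$ and $\mu^*=(1-q)\kappa/\beta$.*

**Proof.** If $a\gamma\beta=0$, the infimum is zero. Otherwise, use the coordinates $\mu>0$ and $\theta=\gamma h/(2\mu)\in(0,1)$. Then $\tau^{2k-1}=2c_k\theta/[\mu(1-\theta^2)]$ and
$$
\Psi=a\gamma\Big(\frac{c_k}{(2\theta)^{2k-2}(1-\theta^2)\mu^{2k}}\Big)^{\frac1{2k-1}}+\beta\mu .
$$
This tends to infinity as $(\mu,\theta)$ leaves compact sets. The product $\theta^{2k-2}(1-\theta^2)$ has its unique maximum at $\theta^*$. Minimizing in $\mu$ gives (3.5) and (3.6). $\square$

### 3.2 Lower Bound: Variational Approach

We first define the pauses of an arbitrary measurable control path. Put
$$
\delta=\frac1{\log(1/\varepsilon)},\qquad \alpha=\frac1{k-1},\qquad \Delta=\ell^{2+\alpha}.
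$$

**Definition 3.1.** A time $t$ is *quiet* if $\nu(u(t))\le\delta$. A *cell* is an interval $[j\Delta,(j+1)\Delta)\subset[0,T]$ with $j$ an integer. It is *silent* if its quiet times have measure at least $(1-\delta)\Delta$. A *pause* is a maximal run of silent cells.

We write the pauses as $[t_i,t_i+\tau_i\ell^2)$. We set $\vartheta(t)=\tau_i$ if $t$ is a quiet time in the $i$th pause, and $\vartheta(t)=0$ otherwise.

Under (H4), $|u|^2\le C\delta$ during all but a fraction $\delta$ of each pause.

Put $a(t,u)=|u|^2_{\widetilde R(t)}$. For regular $u$, put
$$
a_-(t,u)=\min_{\nu(u')=0}|u-u'|^2_{\widetilde R(t)}>0,
$$
and set $a_-=0$ otherwise. Under (H4), a nonzero $u$ with $\gamma(u)>0$ is regular. Indeed, $\operatorname{Im}\widetilde D(u)$ then contains $\mathcal D_{k-1}$ and is mapped onto $\mathcal O_{k-1}\mathcal D$ by $\mathcal O_{k-1}$. Hence
$$
a_-\gamma=a\gamma\qquad\text{under (H4).}\tag{3.7}
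$$

**Proposition 3.1.** *Let $u^\varepsilon\in L^2$ and $\hat u^\varepsilon$ be deterministic paths. Suppose that $\hat u^\varepsilon$ converges uniformly to a continuous path $u^0$ along a sequence $\varepsilon\to0$. Let $\rho:[0,T]\times[0,\infty)\to[\frac12,2]$ be uniformly continuous. Then*
$$
\liminf\ \ell^{-1}\int_0^T\big[\rho(t,\vartheta(t))\,|u^\varepsilon-\hat u^\varepsilon|^2_{\widetilde R}+\operatorname{tr}(M\Sigma)\big]dt\ \ge\ \int_0^T\kappa_\rho(t)\,dt,
$$
*where*
$$
\kappa_\rho(t)=\inf_{h,\tau>0}\Big\{\rho(t,\tau)\frac{a_-\tau}h+\beta\mu(h,\tau)\Big\}
$$
*and $a_-,\gamma,\beta$ are evaluated at $(t,u^0(t))$.*

The proof is in the Appendix. The weight $\rho=1$ gives the lower bound on the loss. Other weights will identify the pauses.

### 3.3 Upper Bound: Stopping Strategies

Let $h,\tau$ be continuous functions on $[0,T]\times\mathbb R^m$, even in the second variable, with values in a compact subset of $(0,\infty)$. Given a continuous path $\hat u$, define
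$$
T_0=0,\qquad T_{i+1}=T_i+\ell\,h(T_i,\hat u(T_i)).
$$
A *long stop* begins at each $T_i$ and lasts $\ell^2\tau(T_i,\hat u(T_i))$. Put $\ell_1=\varepsilon^{2/(4k-5)}=o(\ell)$. A *short stop* begins at each multiple of $\ell_1$ and lasts $\ell_1^2$.

Let $\operatorname{sat}$ be the projection onto the ball of radius $1/\varepsilon$. Set
$$
u=0\ \text{ during the stops},\qquad u=\operatorname{sat}(\hat u)\ \text{ at all other times}.\tag{3.8}
$$

**Proposition 3.2.** *For deterministic paths related by (3.8),*
$$
\mathcal C(u,\hat u)\le C\ell\big(1+\sup_t|\hat u|^4\big).\tag{3.9}
$$
*If also $\dim\mathcal D_{k-1}=1$ and $\hat u^\varepsilon\to u^0$ uniformly, then*
$$
\limsup\ \ell^{-1}\mathcal C(u^\varepsilon,\hat u^\varepsilon)\le\int_0^T\Psi(h,\tau)\,dt,\tag{3.10}
$$
*where $a,\gamma,\beta,h,\tau$ are evaluated at $(t,u^0(t))$.*

**Proof.** The stops have total length at most $C\ell$, and $|\hat u-\operatorname{sat}\hat u|^2\le\varepsilon^2|\hat u|^4$. This bounds the first term of $\mathcal C$.

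We bound $\Sigma$ by constructing estimators in (3.3). In Steps 1 and 2, $O(\lambda)$ denotes a random variable of $L^2$ norm at most $C(1+\sup|\hat u|)\lambda$. Thus $X(t)=O(1)$. Also, $X(t)-X(s)$ is a martingale increment of size $O(\sqrt{t-s})$, plus $O(t-s)$.

*Step 1: measurements.* During a stop $[s,s+\Lambda]$ we have $X(t)=e^{A(t-s)}X(s)+O(\varepsilon\sqrt\Lambda)$. Taylor's formula and the orthogonality of $\pi_j$ give
$$
c_j\Lambda^{-j}\int_s^{s+\Lambda}\pi_j\Big(\frac{t-s}\Lambda\Big)dY(t)=HA^{j-1}X(s)+\xi+O\big(\Lambda+\varepsilon\Lambda^{3/2-j}\big).\tag{3.11}
$$
Here $\xi$ is centered Gaussian with covariance $c_j\varepsilon^2\Lambda^{1-2j}I$. It depends only on the increments of $V$ during the stop.

Apply (3.11) with $j\le k-1$ to the last completed short stop. Since $\varepsilon^2\ell_1^{2-4j}\le\ell_1$, this estimates $\mathcal O_{k-1}X(t)$ with error $O(\sqrt{\ell_1})$.

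Next apply it with $j=k$ to the last completed long stop. Now $\xi$ has covariance $c_k\ell\tau^{1-2k}I$, and the remainder is $O(\ell^2)$. This estimates $HA^{k-1}X(t)$ with error $O(\sqrt\ell)$. In both cases, use the estimate zero before the first stop is completed.

While the stop at $T_i$ is in use, the latter error is $O(\ell)$ plus a centered variable that depends only on the noise increments in $[T_i,T_{i+2}]$. Its time integral against a bounded deterministic kernel is therefore $O(\ell)$. Indeed, the centered part is a sum of at most $C/\ell$ terms of size $O(\ell^{3/2})$, and only neighboring terms are correlated.

*Step 2: the other coordinates.* Let $\Pi:\mathbb R^{kp}\to\mathcal D$ be a left inverse of $\mathcal O_k|_{\mathcal D}$. Put $X^\circ=(I-\Pi\mathcal O_k)X$ and $A_0=(I-\Pi\mathcal O_k)A$. The control noise does not enter $X^\circ$, so
$$
X^\circ(t)=\int_0^te^{A_0(t-s)}A_0\Pi\,\mathcal O_kX(s)\,ds+O(\varepsilon).\tag{3.12}
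$$
By Step 1, $X^\circ(t)$ can be estimated with error $O(\sqrt{\ell_1}+\ell)$. Hence $X(t)$ can be estimated with error $O(\sqrt\ell)$. This proves (3.9).

If $b\perp\mathcal D_{k-1}$, then $b^\top X$ is a linear function of $X^\circ$ and $\mathcal O_{k-1}X$. For uniformly bounded $\hat u$ we obtain
$$
\sup_t\,b^\top\Sigma(t)b=o(\ell)\qquad\text{for }b\perp\mathcal D_{k-1}.\tag{3.13}
$$

*Step 3: the constant.* Now $\mathcal D_{k-1}=\mathbb Re$. Fix $t>0$ and a minimizer $b$ in the definition of $\gamma=\gamma(u^0(t))$. The rows of $I-eb^\top$ annihilate $e$, so (3.13) gives
$$
\operatorname{tr}(M\Sigma)(t)=\beta\,b^\top\Sigma(t)b+o(\ell).
$$

The row $(HA^{k-1}e)^\top HA^{k-1}-b^\top$ also annihilates $e$. By (3.11) and (3.13), each long stop near $t$ therefore measures $b^\top X(T_i)$ with an independent noise of variance $(c_k\tau^{1-2k}+o(1))\ell$, up to a remainder $o(\sqrt\ell)$ in $L^2$. Near $t$, the martingale part of $b^\top X$ has variance rate at most $\gamma+o(1)$.

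Combine the last $j$ of these measurements with the weights of the scalar Kalman recursion
$$
v_{i+1}^{-1}=(v_i+\gamma h)^{-1}+\tau^{2k-1}/c_k .
$$
Its iterates converge to $\mu-\gamma h/2$, also when $\gamma=0$. Let $\ell\,\mathsf a_\varepsilon(t)$ be the time elapsed since the start of the last completed long stop, and set $\mathsf a_\varepsilon=0$ if there is none. Letting first $\varepsilon\to0$ and then $j\to\infty$, we get
$$
\limsup\big\{\ell^{-1}\operatorname{tr}(M\Sigma)(t)-\beta\big(\mu-\gamma h/2+\gamma\,\mathsf a_\varepsilon(t)\big)\big\}\le0 .
$$
The expression in braces is bounded, so the reverse Fatou lemma applies.

Uniformly in $t$, the cycles near $t$ have length $(h+o(1))\ell$. Thus $\mathsf a_\varepsilon\to h/2$ weakly-$*$ in $L^\infty$. For the same reason, the first term of $\ell^{-1}\mathcal C$ tends to $\int_0^Ta\tau/h\,dt$; the short stops contribute at most $C\ell_1/\ell\to0$. This proves (3.10). $\square$

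A *stopping strategy* is the rule (3.8) with $\hat u=K\hat z$, where $\hat z$ is computed from (3.1). The *certainty-equivalent strategy* is $u=\operatorname{sat}(K\hat z)$, without stops.

**Lemma 3.4.** *These strategies are admissible, and $\mathbb E\sup_t(|z|^8+|\hat z|^8)\le C$. If $z_0=0$, then $\mathbb Ez(t)=0$. For the certainty-equivalent strategy only (H1) is needed.*

**Proof.** The switching times are finitely many stopping times. Between them, the equations for $(z,\hat z,\Sigma)$ are locally Lipschitz. For fixed $\varepsilon$, both $u$ and $\Sigma\ge0$ are bounded, so there is no explosion. The pair $(\hat z,\Sigma)$ solves a closed equation driven by $(W,y)$. Hence $u$ is admissible, and uniqueness in (3.1) identifies $\hat z$ with the conditional mean.

Jensen's inequality gives $\mathbb E|u(t)|^8\le C\,\mathbb E|z(t)|^8$. The Burkholder–Davis–Gundy and Gronwall inequalities then bound $z$, and Doob's inequality bounds $\hat z$.

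If $z_0=0$, changing the signs of $W,W',V$ changes the signs of $z,\hat z,u$ and preserves $\Sigma$ and the stops. So $z(t)$ has a symmetric law. $\square$

### 3.4 Sharp Loss and Intermittency

**Theorem 3.1.** *(i) Let (H1)–(H3) hold. Suppose that $u^\varepsilon$ is admissible and $\sup_t|u^\varepsilon-K\hat z|\to0$ in probability. Then $\liminf_{\varepsilon\to0}\mathcal L(u^\varepsilon)>0$. This applies to the certainty-equivalent strategy.*

*(ii) If instead (H1) holds and $H$ is injective on $\mathcal D$, the certainty-equivalent strategy has loss at most $C\varepsilon$.*

**Proof.** (i) Suppose that the loss tends to zero along a sequence. By Lemma 3.2 and (3.2), along a subsequence we have almost surely $u^\varepsilon\to u^*$ uniformly and $\int_0^T\operatorname{tr}(M\Sigma)\,dt\to0$. By (H3), we can fix such a path and a time $t_0<T$ with $u^*(t_0)$ regular and $\beta(t_0)>0$.

By (H2), $HA^{k-2}$ has a right inverse $\Pi_1:\mathbb R^p\to\mathcal D_{k-2}$. Solve
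$$
\dot\zeta=A\zeta+e-\Pi_1HA^{k-1}\zeta,\qquad\zeta(t_0)=0 .
$$
Then $\mathcal O_{k-1}\zeta\equiv0$ and $\zeta(t)=(t-t_0)e+O((t-t_0)^2)$. On a fixed interval after $t_0$, the forcing equals $\widetilde D(u^\varepsilon)f^\varepsilon$ with $f^\varepsilon$ uniformly bounded. Lemma 3.1 gives $\operatorname{tr}(M\Sigma)(t)\ge c(t-t_0)$ near $t_0$, a contradiction. The certainty-equivalent strategy satisfies the hypothesis by Lemma 3.4.

(ii) Use the notation in the proof of Proposition 3.2. The statistic $\varepsilon^{-1}[Y(t)-Y((t-\varepsilon)^+)]$ estimates $HX(t)$ with error $O(\sqrt\varepsilon)$. Formula (3.12) with $k=1$ gives $|\Sigma|\le C\varepsilon(1+\sup|\hat u|^2)$. Now use (3.2) and Lemma 3.4. $\square$

From now on, $\kappa(t)$, $h^*(t)$ and $\tau^*(t)$ denote the quantities (3.5) and (3.6) for
$$
a=|u^*(t)|^2_{\widetilde R(t)},\qquad\gamma=\gamma(u^*(t)),\qquad\beta=\beta(t).
$$

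**Theorem 3.2.** *Let (H1)–(H3) hold. For all small $\varepsilon$,*
$$
c\,\varepsilon^{2/(4k-1)}\le\mathcal L_*^\varepsilon\le C\,\varepsilon^{2/(4k-1)} .
$$
*If (H4) also holds, then*
$$
\lim_{\varepsilon\to0}\varepsilon^{-2/(4k-1)}\mathcal L^\varepsilon_*=\mathcal K:=\mathbb E\int_0^T\kappa(t)\,dt\in(0,\infty),
$$
*and a family of stopping strategies attains this limit.*

**Proof.** By (3.9) and Lemma 3.4, a stopping strategy with fixed $h,\tau$ has loss at most $C\ell$.

Take any sequence of strategies with loss $O(\ell)$. By Lemma 3.2, $\hat u^\varepsilon\to u^*$ uniformly almost surely along a subsequence. Proposition 3.1 with $\rho=1$ and Fatou's lemma give
$$
\liminf\ell^{-1}\mathcal L_*^\varepsilon\ge\mathbb E\int_0^T\kappa\big(a_-(t,u^*),\gamma(u^*),\beta\big)\,dt .
$$
The right side is positive by (H3). Under (H4) it equals $\mathcal K$, by (3.7).

Assume (H4), and let $\eta\in(0,1)$. Define
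$$
a_\eta=(a+\eta)\wedge\eta^{-1},\qquad\beta_\eta=\beta+\eta,\qquad
\gamma_\eta(u)=\eta^{-1}\wedge\min_{b^\top e=1}\big(|\widetilde D(u)^\top b|^2+\eta|b|^2\big).
$$
These functions are continuous, even in $u$, bounded, and bounded away from zero. They converge pointwise to $a,\beta,\gamma$ as $\eta\to0$.

Use the stopping strategy whose $(h,\tau)$ is the minimizer (3.6) for $(a_\eta,\gamma_\eta,\beta_\eta)$. By (3.9) and Lemma 3.4, the variables $\ell^{-1}\mathcal C$ are bounded in $L^2$. Lemma 3.2 and (3.10) therefore give
$$
\limsup\ell^{-1}\mathcal L\le\mathbb E\int_0^T\Psi(h,\tau)\,dt\le\mathbb E\int_0^T\big(1+\eta(a+\gamma)\big)\kappa(a_\eta,\gamma_\eta,\beta_\eta)\,dt,
$$
with all functions evaluated along $u^*$. The second inequality holds because $a/a_\eta$ and $\gamma/\gamma_\eta$ are at most $1+\eta(a+\gamma)$.

The last integrand is at most $C(1+|u^*|^4)$, so the right side tends to $\mathcal K$ as $\eta\to0$. Letting $\eta$ tend to zero slowly with $\varepsilon$ completes the proof. $\square$

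A family $u^\varepsilon$ is *asymptotically optimal* if $\mathcal L(u^\varepsilon)/\mathcal L^\varepsilon_*\to1$.

**Theorem 3.3.** *Let (H1)–(H4) hold. Let $u^\varepsilon$ be any asymptotically optimal family, with pauses $[t_i,t_i+\tau_i\ell^2)$. For every continuous function $\phi$ with compact support in $[0,T]\times(0,\infty)\times(\mathbb R^m\setminus\{0\})$,*
$$
\ell\sum_i\phi\big(t_i,\tau_i,u^*(t_i)\big)\longrightarrow\int_{\{\kappa>0\}}\frac{\phi(t,\tau^*(t),u^*(t))}{h^*(t)}\,dt\qquad\text{in probability.}\tag{3.14}
$$

Thus, where $\kappa(t)>0$, pauses of length $(1+o(1))\tau^*(t)\ell^2$ occur with local frequency $(1+o(1))/(h^*(t)\ell)$.

**Proof.** It suffices to find, in every sequence $\varepsilon\to0$, a subsequence along which (3.14) holds almost surely.

By Lemma 3.2 and Proposition 3.1, we may assume that almost surely $\hat u^\varepsilon\to u^*$ uniformly and $\liminf\ell^{-1}\mathcal C\ge\int_0^T\kappa\,dt$. The expectations converge by Theorem 3.2. Hence $\ell^{-1}\mathcal C\to\int_0^T\kappa\,dt$ in $L^1$, and almost surely along a further subsequence. Fix such a path.

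Put
$$
\chi(t,\tau)=\frac{\phi(t,\tau,u^*(t))}{\tau\,a(t,u^*(t))},\qquad
S_\varepsilon=\ell^{-1}\int_0^T\chi(t,\vartheta(t))\,|u^\varepsilon-\hat u^\varepsilon|^2_{\widetilde R}\,dt,
$$
with $\chi=0$ where the denominator vanishes. The function $\chi$ is bounded and uniformly continuous. For small $\eta$ of either sign, Proposition 3.1 with $\rho=1+\eta\chi$ gives
$$
\liminf\ \eta S_\varepsilon\ge\int_0^T(\kappa_{1+\eta\chi}-\kappa)\,dt .
$$

By (3.7), $|\kappa_{1+\eta\chi}-\kappa|\le|\eta|\,\kappa\sup|\chi|$. Where $\kappa>0$, Lemma 3.3 shows that the perturbed minimizers converge to $(h^*,\tau^*)$. Therefore
$$
\frac{\kappa_{1+\eta\chi}-\kappa}\eta\longrightarrow\chi(t,\tau^*)\frac{a\tau^*}{h^*}\qquad\text{as }\eta\to0 .
$$
Using both signs of $\eta$, we see that $S_\varepsilon$ converges to the right side of (3.14).

Consider a pause on which $\chi(\cdot,\tau_i)$ is not identically zero. Both $\tau_i$ and $a$ are then bounded and bounded away from zero. At its quiet times, $|u^\varepsilon-\hat u^\varepsilon|^2_{\widetilde R}=a+o(1)$. So this pause contributes
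$$
\ell\big[\phi(t_i,\tau_i,u^*(t_i))+o(1)\big]
$$
to $S_\varepsilon$, uniformly in $i$. It also contributes at least $c\ell^2$ to $\mathcal C$, so there are $O(1/\ell)$ such pauses. The other pauses contribute neither to $S_\varepsilon$ nor to the sum in (3.14). $\square$

An admissible strategy is *linear* if
$$
u(t)=u_0(t)+\int_0^t\Gamma_1(t,s)\,dW(s)+\int_0^t\Gamma_2(t,s)\,dy(s),
$$
with bounded deterministic coefficients that may depend on $\varepsilon$. Such a strategy is allowed to stop at deterministic times.

**Theorem 3.4.** *Let (H1)–(H3) hold with $m=p=1$. Put $\kappa_0(t)=\kappa(\widetilde R(t),\gamma(1),\beta(t))$. Then every family of linear strategies satisfies*
$$
\liminf\ell^{-1}\mathcal L(u^\varepsilon)\ge\int_0^T\kappa_0\,\big(\mathbb E|u^*|^2\big)^{2q}dt\ \ge\ \int_0^T\kappa_0\,\mathbb E|u^*|^{4q}\,dt=\mathcal K .
$$
*The second inequality is strict unless $|u^*(t)|$ is deterministic for almost every $t$ with $\beta(t)>0$.*

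**Proof.** We may restrict to a sequence along which the loss tends to zero. Define $(X,Y)$ by (3.3), now with the random control $u=u^\varepsilon$. Let $\mathcal H_t$ be the closed linear span of $1$ and the components of $W(s),Y(s)$ for $s\le t$.

Substituting $dy=dY+H(z-X)\,dt$ gives a Volterra equation for $u$ with bounded kernel. Its Neumann series shows that $u(t)\in\mathcal H_t$. The components of $z(t)-X(t)$ then lie in $\mathcal H_t$ as well.

The pair $(X,Y)$ is centered and uncorrelated with $W$. It has the same covariances as the Gaussian model for the deterministic path $\mathsf u(t)=\|u(t)\|_2$. Let $\Sigma^{\mathsf u}$ be the error covariance of that model, and let $\check u(t)$ be the projection of $Kz(t)$ on $\mathcal H_t$. Then
$$
\mathcal L(u)=\int_0^T\big[\widetilde R\,\|u-\check u\|_2^2+\operatorname{tr}(M\Sigma^{\mathsf u})\big]dt\ge\mathcal C(\mathsf u,\|\check u\|_2).
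$$

The moving average $\tilde u(t)$ in the proof of Lemma 3.2 belongs to $\mathcal H_t$. Hence $\|\check u(t)-Kz(t)\|_2\le\|Z\|_2$, and $\|\check u(t)\|_2\to\|u^*(t)\|_2$ uniformly. Proposition 3.1 gives the first inequality. The second, with its equality case, is Jensen's inequality, since $2q<1$. $\square$

### 3.5 The Equilibrium Property

**Theorem 3.5.** *Let (H1)–(H3) hold with $z_0=0$, and let $N\ge2$.*

*(i) If all agents use the certainty-equivalent strategy, the Nash gap is at least $c-C/N$ for all small $\varepsilon$.*

*(ii) If all agents use a stopping strategy with the same fixed $h,\tau$, the gap is at most $C(\ell+1/N)$.*

*(iii) Under (H4), the asymptotically optimal stopping strategies of Theorem 3.2 give a gap of at most $o(\ell)+C/N$, where $o(\ell)$ does not depend on $N$.*

**Proof.** Put $z_j=x_j-e^{At}x$. Then
$$
x_i-x^{(N)}=\Big(1-\frac1N\Big)z_i-\frac1N\sum_{j\ne i}z_j .
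$$
The last sum is centered, by Lemma 3.4. It is independent of $z_i$ under every admissible deviation of agent $i$. Up to a constant, that agent therefore minimizes the cost $J_N$ obtained from $J$ by multiplying $Q$ and $G$ by $(1-1/N)^2$.

Since $(1-2/N)J\le J_N\le J$, the Nash gap differs from $\mathcal L(u)-\mathcal L_*^\varepsilon$ by at most $2J(u)/N\le C/N$. Now apply Theorems 3.1 and 3.2. $\square$

## 4 Applications

We return to Example 1.1, with
$$
Q=\operatorname{diag}(Q_0,0),\qquad G=\operatorname{diag}(G_0,0),\qquad Q_0\ge0,\quad G_0>0 .
$$
Here $z_0=0$, $\mathcal D=\mathbb R^2$, $k=2$ and $e=(0,1)^\top$. Conditions (H2) and (H4) hold, and
$$
\widetilde R=R+\tilde d_1^2P_{11}+\tilde d_2^2P_{22},\qquad K=-\frac{(P_{11},P_{12})}{\widetilde R},\qquad\gamma(u)=\tilde d_2^2u^2,\qquad\beta=\frac{P_{12}^2}{\widetilde R}.
$$

The Riccati equation contains the equations
$$
\dot P_{11}+Q_0-\frac{P_{11}^2}{\widetilde R}=0,\qquad\dot P_{12}+P_{11}-\frac{P_{11}P_{12}}{\widetilde R}=0,
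$$
with $P_{11}(T)=G_0$ and $P_{12}(T)=0$. So $P_{11}$ and $P_{12}$ are positive on $[0,T)$. The quadratic variation of $u^*$ has a positive density. By the occupation formula, $u^*\ne0$ almost everywhere, and (H3) follows.

As $t\downarrow0$, the variable $u^*(t)/\sqrt t$ converges in law to a nondegenerate normal variable. So $|u^*(t)|$ is random for all small $t>0$. Theorems 3.1–3.4 now give the following result.

**Theorem 4.1.** *In the limiting problem of Example 1.1, with the costs above,*
$$
\mathcal L_*^\varepsilon\sim7\,\varepsilon^{2/7}\int_0^T\Big(\frac{\tilde d_2^{\,6}P_{12}^8}{576\,\widetilde R}\Big)^{1/7}\mathbb E|u^*(t)|^{12/7}\,dt .
$$
*Every asymptotically optimal family pauses, in the sense of (3.14), for periods $\tau^*\varepsilon^{4/7}$ with local frequency $\varepsilon^{-2/7}/h^*$, where*
$$
h^*=\frac{\sqrt2\,\mu^*}{\tilde d_2^2|u^*|^2},\qquad\tau^*=\Big(\frac{24\sqrt2}{\mu^*}\Big)^{1/3},\qquad\mu^*=\frac4{576^{1/7}}\Big(\frac{\tilde d_2\widetilde R|u^*|^2}{P_{12}}\Big)^{6/7}.
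$$
*No family of linear strategies is asymptotically optimal, and the loss of the certainty-equivalent strategy stays bounded away from zero.*

A bank that wants to borrow more thus pauses more often and more briefly. The frequency is proportional to $|u^*|^{2/7}$ and the length to $|u^*|^{-4/7}$.

The results also cover a limb driven by two muscles with signal-dependent noise, in the spirit of [8,22]. Let $z_1$ be the position, $z_2$ the velocity and $f_1,f_2$ the forces:
$$
dz_1=z_2\,dt,\qquad dz_2=(f_1+f_2)\,dt,\qquad df_j=-\lambda_jf_j\,dt+u_j\,(dt+\tilde d_j\,d\widetilde W^j).
$$
Assume that $\lambda_1\ne\lambda_2$, that $\tilde d_1,\tilde d_2>0$, and that only the position is measured.

Then $\mathcal D_2=\mathcal D$ is the plane of forces, $\mathcal D_3$ is the line $f_1+f_2=0$ in that plane, and $\mathcal D_4=\{0\}$. Also $\nu(u)=\tilde d_1^2u_1^2+\tilde d_2^2u_2^2$. So (H2) and (H4) hold with $k=4$. If $K(0)e\ne0$ and both entries of $K(0)z_0$ are nonzero, then (H3) holds. In that case the optimal loss is asymptotic to $\mathcal K\varepsilon^{2/15}$, and every asymptotically optimal family repeatedly pauses both commands together.

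## 5 Conclusions

Under (H1)–(H3), an accurate sensor does not justify the feedback of the filtered state, because the agent's own control hides part of the state. The least possible loss has order $\varepsilon^{2/(4k-1)}$, and strategies that stop in order to measure attain this order and give approximate Nash equilibria. Under (H4), optimality determines the leading constant, the length of the pauses and their frequency.

These results are asymptotic in the noise level. They do not cover state-dependent diffusion, control constraints or mean-field coupling in the dynamics. Without (H4), we have determined the order of the loss but not its constant.

## Appendix: Proof of Proposition 3.1

We omit the superscript $\varepsilon$ on the paths.

*Step 1: localization.* Fix $L>0$. Let $F_\varepsilon(t)$ be $\ell^{-2}$ times the integral, over $[t,t+L\ell]\cap[0,T]$, of the integrand in the proposition. By Fubini's theorem, the quantity to be bounded is at least $L^{-1}\int_0^TF_\varepsilon\,dt$.

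Fix $t<T$ with $\lambda:=\kappa_\rho(t)>0$. Then $u^0(t)$ is regular, and the values $a_-,\gamma,\beta$ at $(t,u^0(t))$ are positive. We will prove
$$
\liminf F_\varepsilon(t)\ge\lambda L-\frac{\lambda^2}{2\beta\gamma}.\tag{A.1}
$$
Since $F_\varepsilon\ge0$, the proposition then follows from Fatou's lemma and monotone convergence as $L\to\infty$.

We may pass to a subsequence on which $F_\varepsilon(t)$ is bounded and converges to its lower limit. Constants may now depend on $t$, $L$ and this bound. On the window $[t,t+L\ell]$,
$$
\int|u-\hat u|^2=O(\ell^2),\qquad\int|u|^2=O(\ell).\tag{A.2}
$$

At quiet times in the window, $|u-\hat u|^2_{\widetilde R}\ge a_--o(1)$ uniformly. This holds because $\nu$ vanishes at every limit point of a sequence of quiet values. The silent cells in the window therefore have total length $O(\ell^2)$.

Shrink the window to a union of cells $[t_0,t_0+L'\ell)$ whose first and last cells are not silent, with $L'\to L$. List the pauses inside it as $[t_i,t_i+\Lambda_i)$ for $i\ge1$, where $\Lambda_i=\tau_i\ell^2$. Then $\sum_i\tau_i\le C$, and the first term of $F_\varepsilon(t)$ is at least
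$$
a_-\sum_i\rho(t,\tau_i)\tau_i-o(1).\tag{A.3}
$$

*Step 2: a scalar problem.* Put $s_i=(t_i-t_0)/\ell$ and $I_i=\tau_i^{2k-1}/c_k$. Define $v$ on $[0,L']$ by $v(0)=0$, by $\dot v=\gamma$ between the points $s_i$, and by
$$
\frac1{v(s_i+)}=\frac1{v(s_i-)}+I_i .
$$
The function $\Phi(v)=(\beta v-\lambda)^2/(2\beta\gamma)$ satisfies $\frac d{ds}\Phi(v)=\beta v-\lambda$ between the jumps. At a jump, put $h=[v(s_i-)-v(s_i+)]/\gamma$. By (3.4) and the definition of $\lambda$,
$$
\Phi(v(s_i-))-\Phi(v(s_i+))=h\,[\beta\mu(h,\tau_i)-\lambda]\ge-a_-\rho(t,\tau_i)\tau_i .
$$
Summing and using $\Phi\ge0$, we obtain
$$
\beta\int_0^{L'}v\,ds+a_-\sum_i\rho(t,\tau_i)\tau_i\ge\lambda L'-\frac{\lambda^2}{2\beta\gamma}.\tag{A.4}
$$

Fix $s_0>0$; constants may depend on it. We claim that
$$
\operatorname{tr}(M\Sigma)(t')\ge\ell\,[\beta v(s')-o(1)]\tag{A.5}
$$
uniformly over the times $t'=t_0+\ell s'$ outside the pauses with $s_0\le s'<L'$. The function $v$ is bounded, the pauses have total length $O(\ell^2)$, and $s_0$ is arbitrary. So (A.3)–(A.5) imply (A.1).

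*Step 3: a test path.* Fix such a time $t'$, and retain only the pauses before it. Let $\varphi$ be the continuous solution of $\dot\varphi=\gamma\varphi/v$ on $(0,s']$ with $\varphi(s')=1$. The ratio $\varphi/v$ is constant between jumps and increases at each jump. Hence $\varphi$ is increasing, convex and piecewise linear, with $\varphi(0)=0$. Differentiating $\varphi^2/v$ gives
$$
\int_0^{s'}\frac{\dot\varphi^2}\gamma\,ds+\sum_iI_i\varphi(s_i)^2=\frac1{v(s')}.\tag{A.6}
$$
Moreover, $1/v(s')\le1/(\gamma s')+\sum_iI_i\le C$, so $0\le\dot\varphi\le C$. In original time, $\varphi$ and $\dot\varphi$ are evaluated at $(\cdot-t_0)/\ell$.

We apply Lemma 3.1 with $f=f_1+f_2$. The input $f_1$ creates the error $\varphi e$, and $f_2$ hides it from the sensor outside the pauses.

Let $\mathcal N$ be the set of times at which $|u-\hat u|\le\delta$. By (A.2), its complement in the window has measure $O(\ell^2/\delta^2)=o(\ell)$. On $\mathcal N$, the control is uniformly close to the regular vector $u^0(t)$. The least-norm solution of $\widetilde D(u)g=e$ therefore has $|g|^2=1/\gamma+o(1)$. Set $f_1=\ell^{-1}\dot\varphi\,g\,\mathbf 1_{\mathcal N}$. Then
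$$
\int_{t_0}^{t'}|f_1|^2\le\ell^{-1}\Big[\int_0^{s'}\frac{\dot\varphi^2}\gamma\,ds+o(1)\Big],\qquad
\int_{t_0}^{\,\cdot}\widetilde D(u)f_1=\varphi e+o(1).\tag{A.7}
$$

By (H2), every vector $(0,\dots,0,\psi)$ with $\psi\in\mathbb R^p$ belongs to $\mathcal O_{k-1}\mathcal D$. At a time that is not quiet, the least-norm solution of
$$
\mathcal O_{k-1}\widetilde D(u)f_2=(0,\dots,0,\psi)
$$
exists and satisfies $|f_2|^2\le|\psi|^2/\delta$. We take $\psi=0$ and $f_2=0$ at quiet times and throughout the pauses.

Since $\mathcal O_{k-1}e=0$, the output $\mathsf y=H\zeta$ satisfies
$$
\mathsf y^{(j)}=HA^j\zeta\quad(0\le j\le k-2),\qquad\mathsf y^{(k-1)}=HA^{k-1}\zeta+\psi .\tag{A.8}
$$
Call the derivatives of orders $0,\dots,k-2$ the *jet*. For the $i$th pause, define the polynomial
$$
\mathsf p_i=\varphi(s_i)\,\Lambda_i^{k-1}\pi_k\Big(\frac{\cdot-t_i}{\Lambda_i}\Big)HA^{k-1}e .
$$

We choose $\psi$ successively on the cells that are not silent. The *target* at the right end of such a cell is the jet of $\mathsf p_i$ if the $i$th pause begins there, and zero otherwise. Let $\psi$ be the function of least $L^2$ norm, supported on the nonquiet times of the cell, that steers the equation $\mathsf w^{(k-1)}=\psi$ from the jet of $\mathsf y$ at the left end to this target. Its existence follows from the Gram matrix bound in the next step.

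*Step 4: the cells that are not silent.* We first work up to the time at which $|\zeta|$ reaches $|e|+1$.

By (A.8), at the right end of each such cell, $\mathsf y^{(j)}$ differs from its target by $O(\Delta^{k-1-j})$. This bound does not depend on the jet at the left end, so errors do not accumulate. As $\Lambda_i\ge\Delta$, it follows that $\mathsf y^{(j)}=O(\Lambda_i^{k-1-j})$ throughout the $i$th pause.

For a cell that is not silent, let $\Theta$ be $\Delta$ plus the lengths of the adjacent pauses. The $j$th entries of its initial jet and of its target are $O(\Theta^{k-1-j})$. After rescaling the cell to $[0,1]$, the conditions on $\psi$ prescribe its moments of orders $0,\dots,k-2$. Each prescribed moment has size $O((\Theta/\Delta)^{k-1})$.

By the Remez inequality, every polynomial $\pi$ of degree at most $k-2$ satisfies
$$
\int_E\pi^2\ge c\,|E|^{2k-3}\int_0^1\pi^2\qquad\text{for all measurable }E\subset[0,1].
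$$
The rescaled nonquiet set has measure at least $\delta$. So the Gram matrix of the moment problem is at least $c\delta^{2k-3}I$. Consequently,
$$
\int_{\rm cell}|\psi|^2\le C\delta^{3-2k}\Delta^{3-2k}\Theta^{2k-2},\qquad
\sup_{\rm cell}|\mathsf y|^2\le C\delta^{3-2k}\Theta^{2k-2}.
$$

There are $O(\ell/\Delta)$ cells, and each pause is adjacent to at most two of them. Since $\Delta^{2k-3}=\ell^{4k-4-\alpha}$ and $\alpha\le1$,
$$
\sum\Theta^{2k-2}\le C\Big[\ell\Delta^{2k-3}+\Big(\sum_i\Lambda_i\Big)^{2k-2}\Big]\le C\ell^{4k-4}.
$$
Recall that $\varepsilon^2=\ell^{4k-1}$ and that $1/\delta$ grows only logarithmically. We conclude that
$$
\begin{aligned}
\int|f_2|^2&\le C\delta^{2-2k}\ell^\alpha=o(1),\\
\varepsilon^{-2}\int_{\text{outside the pauses}}|\mathsf y|^2&\le C\delta^{3-2k}\ell^{\alpha-1}=o(\ell^{-1}).
\end{aligned}\tag{A.9}
$$

By (A.2) and the Cauchy–Schwarz inequality, $\int|\widetilde D(u)f_2|=o(1)$. Also $\int|A\zeta|=O(\ell)$. Together with (A.7), this gives
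$$
\zeta=\varphi e+o(1)\qquad\text{uniformly.}\tag{A.10}
$$
Hence $|\zeta|$ never reaches $|e|+1$ for small $\varepsilon$, and all these estimates hold on $[t_0,t']$.

*Step 5: the pauses.* On the $i$th pause, (A.8) and (A.10) give $\mathsf y^{(k-1)}=\mathsf p_i^{(k-1)}+o(1)$. Using the bound on the initial jet, we get
$$
\mathsf y=\mathsf p_i+o(\Lambda_i^{k-1})+O(\Delta\Lambda_i^{k-2}),
$$
uniformly in $i$. The main term satisfies
$$
\varepsilon^{-2}\int_{t_i}^{t_i+\Lambda_i}|\mathsf p_i|^2=\ell^{-1}I_i\varphi(s_i)^2 .
$$
The squared remainders contribute at most
$$
\varepsilon^{-2}\sum_i\big[o(\Lambda_i^{2k-1})+C\Delta^2\Lambda_i^{2k-3}\big]=o(\ell^{-1})+O(\ell^{2\alpha-1})=o(\ell^{-1}).
$$
The cross terms are $o(\ell^{-1})$ by the Cauchy–Schwarz inequality. Combining this with (A.6), (A.7) and (A.9) yields
$$
\int_{t_0}^{t'}\big(|f|^2+\varepsilon^{-2}|H\zeta|^2\big)\le\ell^{-1}\Big[\frac1{v(s')}+o(1)\Big].
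$$
Since $\zeta(t')=e+o(1)$, Lemma 3.1 gives (A.5). $\square$
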